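\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Three Labels for Every Two Primes:\\ The Threshold for Inferring Random Labels from One Log-Loss Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One exact Log-Loss score reveals every label of a test set if each prediction carries its own prime. When the odds are ratios of integers up to $Q$, this attack exposes $\pi(Q)$ labels, where $\pi$ counts the primes. We ask how many labels can be exposed when they are fair coin flips, as they are in a membership privacy audit. We prove that the answer is
\[ \tfrac32\,\pi(Q)+Q^{3/4+o(1)}. \]
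A polynomial-time adversary recovers this many labels, all correctly, with probability tending to one. Beyond this many, every adversary fails with probability tending to one. In arithmetic terms, we determine the largest number of fractions of height at most $Q$ whose subset products are almost all distinct. The constant $3/2$ comes from critical percolation on cubic graphs. The exponent $3/4$ measures how far past criticality the small primes can carry the adversary.
\end{abstract}

\section{Introduction}
A curator who reports a Log-Loss score exactly is reporting a product, and products can be factored. \citet{aggarwal2020} used this to infer all binary labels from one query, giving each datapoint a prediction $p/(p+2)$ built from its own pair of twin primes. \citet{aggarwal2021} improved the predictions to $p/(p+1)$ with $p$ an arbitrary prime. Both attacks spend one prime per label, so integers up to $Q$ buy at most $\pi(Q)$ labels.

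These attacks succeed on every labeling, which is more than an adversary needs. Suppose that an auditor flips a fair coin for each record to decide whether it enters a training set. You submit a membership probability for each record, with odds that are ratios of integers up to $Q$, and you receive one exact Log-Loss score. You win if you then name the training set.

\textit{How many records can you handle, if you only need to win with high probability?}

Let $n^*(Q)$ be the largest number of records for which you can win with probability at least $1/2$. We prove that
\begin{equation}\label{eq:main}
n^*(Q)=\tfrac32\,\pi(Q)+Q^{3/4+o(1)},
\end{equation}
and the same holds with $1/2$ replaced by any constant in $(0,1)$.

The idea is to let datapoints share primes. A prediction $p/(p+q)$ is an edge between the primes $p$ and $q$, its label orients that edge, and the score reveals the in-degrees. These determine a random orientation of a suitable graph up to average degree three, which gives the first term of~\eqref{eq:main} (Theorem~\ref{thm:pairs}). To go further, we attach small primes to some of the edges as tags (Theorem~\ref{thm:tags}). The largest part of the work is the converse (Theorem~\ref{thm:upper}), which must handle all graphs and all uses of composite numbers. Throughout, the score is exact and truthful. The bound $Q$ restricts only the predictions.

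\subsection{Related Work}
Label inference from Log-Loss was introduced by \citet{whitehill2018}. Besides the attacks above, noisy scores and other losses were treated by \citet{aggarwal2021,aggarwal2022}. We know of no earlier attack that exposes more than $(1+o(1))\pi(Q)$ labels with integers up to $Q$.

For integer odds and worst-case labels, the question is a problem of \citet{erdos1966} on sets with distinct subset products. \citet{raghavan2025} showed that the answer there is $\pi(Q)+\pi(\sqrt Q)+O(Q^{5/12})$, also by placing a graph on the primes. Random labels alone would not change the leading term. With integer odds, Erd\H{o}s's counting argument gives at most $2^{O(\sqrt Q\log Q)}\prod_{p>\sqrt Q}(d_p+1)$ scores, where $d_p$ of the $n$ odds are divisible by $p$. Since $(d+1)2^{-d}\le(3/4)^{d-1}$, this is $o(2^n)$ once $n\ge(1+\varepsilon)\pi(Q)$.

The threshold $1/(d-1)$ for cycles in random subgraphs of $d$-regular graphs is due to \citet{alon2006}; see \citet{decreusefond1997} for the related threshold of cycle codes. The graph argument in Theorem~\ref{thm:pairs} is the analogue for orientations. Our converse needs more, because the graph may be irregular and is within a power of $Q$ of criticality. It uses the link between orientations and shattering from \citet{kozma2013}, the covering comparison of \citet{benjamini1996}, and mass transport on trees \citep{haggstrom1997}. Summing logarithms over non-backtracking steps follows \citet{alon2002}. The martingales in Lemma~\ref{lem:explore} are modeled on those of \citet{nachmias2010}.

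\subsection{Log-Loss Scores as Orientations}
Logarithms are natural unless a base is shown, and $Q\to\infty$.

\begin{definition}[Height]
A prediction vector $\mathbf x\in(0,1)^n$ has \emph{height} at most $Q$ if $x_i=a_{i,1}/(a_{i,0}+a_{i,1})$ for some \emph{weights} $a_{i,0},a_{i,1}\in\{1,\dots,Q\}$. Its Log-Loss on $\ell\in\{0,1\}^n$ is
\[ LL(\mathbf x,\ell)=-\frac1n\log\frac{Z(\ell)}{\prod_i(a_{i,0}+a_{i,1})},\qquad\text{where } Z(\ell)=\prod_i a_{i,\ell_i}. \]
\end{definition}

The exact score is equivalent to the integer $Z(\ell)$, which we take as the input of our decoders. The labeling $\ell$ is always uniformly random. The best possible success probability is therefore $2^{-n}$ times the number of values of $Z$.

\begin{definition}[Prime graph]
The \emph{prime graph} of $\mathbf x$ has as its vertices $1$ and the primes up to $Q$. Datapoint $i$ is an edge whose two half-edges have weights $a_{i,0}$ and $a_{i,1}$. A half-edge of weight $a$ is attached to the largest prime factor $P(a)$, where $P(1)=1$, and has \emph{cofactor} $a/P(a)$. A labeling orients edge $i$ by making the half-edge of weight $a_{i,\ell_i}$ its head.
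\end{definition}

Loops and parallel edges are allowed and count as cycles. A loop has two orientations. Call a set of oriented edges \emph{balanced} if it has equally many heads and tails at every vertex. Such a set is an edge-disjoint union of directed cycles. Two orientations have the same in-degrees exactly when the edges on which they differ form a balanced set.

\section{Algorithms for Inferring Random Labels}
We give two attacks. The first reaches the constant $3/2$, and does so even if the denominators of the predictions must be at most $Q$. The second also reaches the second term of~\eqref{eq:main}.

\subsection{Inference using Pairs of Primes}
When all weights are prime, the exponent of $p$ in $Z$ is the in-degree of $p$. Algorithm~\ref{alg:peel} then recovers every acyclic orientation, since a nonempty acyclic set of edges has a source.

\begin{algorithm}[ht]
While some prime $p\nmid Z$ has remaining edges, orient them away from $p$, divide $Z$ by the product of their heads, and remove them. Return the labels if no edge remains.
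\caption{Labels from a product of shared primes}\label{alg:peel}
\end{algorithm}

\begin{theorem}\label{thm:pairs}
Fix $\varepsilon>0$. There is a vector of at least $(3/2-\varepsilon)\pi(Q)$ predictions $p/(p+q)$, with $p,q$ prime and $p+q\le Q$, on which Algorithm~\ref{alg:peel} succeeds with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Fix a large odd $B$ and let $I_j=((j-1)Q/B,\,jQ/B]$. By the Prime Number Theorem, we can take the same number $N\sim\pi(Q)/B$ of primes from each $I_j$. Give each of them three half-edges. For $1\le j<B/2$, match the half-edges of $I_j$ with those of $I_{B-j}$ uniformly at random. The two ends of every edge then sum to at most $Q$.

Write $(N)_t$ for the falling factorial, and note that $(3N)_{2t}\ge\frac23\,9^t(N)_t^2$. In one pair of intervals, the expected number of cycles of length $2t$ is
\[ \frac{(N)_t^2\,6^{2t}}{2t\,(3N)_{2t}}\le 2^{2t}. \]
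Delete each edge independently with probability $1/B$. Then delete an edge from each cycle of length at most $g=\lfloor\frac12\log_2Q\rfloor$, which costs $O(\sqrt Q)$ edges in expectation. With probability $1-o(1)$, we keep $(\frac32(1-1/B)^2-o(1))\pi(Q)$ edges.

A cycle of length $k$ is directed with probability $2^{1-k}$. So the expected number of directed cycles is at most $B\sum_{k>g}(1-1/B)^k=o(1)$. By Markov's inequality, some outcome of the graph has enough edges and is oriented acyclically with probability $1-o(1)$.
\end{proof}

As an example, the four primes $2,3,5,7$ give the six predictions $[3/5,\,5/7,\,7/9,\,5/8,\,7/10,\,7/12]$. Suppose that $Z=6174=2\cdot3^2\cdot7^3$. The prime $5$ is absent, so $\ell_2=\ell_4=0$ and $\ell_6=1$. Dividing by $2\cdot3\cdot7$ leaves $147$. Now $2$ is absent, so $\ell_1=\ell_3=1$. Dividing by $3\cdot7$ leaves $7$, so $\ell_5=1$.

\subsection{Inference using Tagged Primes}
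Above average degree three, a random orientation has many directed cycles, and in-degrees cannot detect their reversal. However, a prime $p\le Q/R$ leaves room for a cofactor up to $R$. We use these primes four times each, and let their cofactors resolve the cycles that result.

Put $R=Q^{1/4}\log Q$. Call the $K$ primes in $(5,R]$ \emph{tags}, the $M$ primes in $(R,Q/R]$ \emph{heavy}, and the $N$ primes in $(Q/R,Q]$ \emph{light}. Discard one light prime if needed to make $N$ even. Then
\[ K\sim4Q^{1/4},\qquad M\sim\frac{4Q^{3/4}}{3\log^2Q},\qquad n_0:=\frac{3N+4M}2=\frac32\pi(Q)+\frac M2-O(K). \]
The attack is given in Algorithms~\ref{alg:build} and~\ref{alg:decode}.

\begin{algorithm}[ht]
Give each heavy prime four half-edges and each light prime three. Choose their cofactors independently: a uniform tag at a heavy prime, a uniform divisor of $30$ at a light prime $p\le Q/30$, and $1$ otherwise. Pair all $2n_0$ half-edges uniformly at random. Delete an edge from each cycle of length at most $g=\lfloor\frac12\log_2Q\rfloor$, by a rule that ignores cofactors. Submit one prediction for each remaining edge.
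\caption{Predictions from tagged primes}\label{alg:build}
\end{algorithm}

\begin{algorithm}[ht]
\textbf{1.} Read the in-degrees from the exponents of the primes above $R$ in $Z$. Find an orientation with these in-degrees. Let $U$ be the set of heavy primes on its directed cycles. Accept its directions at all other heavy primes.\\
\textbf{2.} Form the bipartite \emph{tag graph}, in which each half-edge at $w\in U$ joins $w$ to its tag. If this is a forest, work inward from its leaves to find which of these half-edges are heads. Otherwise fail.\\
\textbf{3.} List up to $Q^2$ orientations that have the correct in-degrees and agree with all directions found so far. Return one whose product is $Z$.
\caption{Labels from a product of tagged primes}\label{alg:decode}
\end{algorithm}

\begin{theorem}\label{thm:tags}
There is a prediction vector of height at most $Q$ and length at least
\[ \tfrac32\pi(Q)+\bigl(\tfrac23-o(1)\bigr)Q^{3/4}/\log^2Q \]
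on which Algorithm~\ref{alg:decode} runs in polynomial time and recovers all labels with probability $1-O(1/\sqrt{\log Q})$.
\end{theorem}

For the analysis, orient the deleted edges at random as well. We first bound the chance that an edge is ambiguous.

\begin{lemma}\label{lem:explore}
Before the deletions, the edge containing a fixed half-edge lies on a directed cycle with probability $O(n_0^{-1/2})$.
\end{lemma}
\begin{proof}
Reveal the edge and its direction $u\to v$. It is a loop with probability $O(1/n_0)$, so assume that it is not. Put $L=\lceil n_0^{1/4}\rceil$.

Search forward from $v$. Each step takes an unpaired half-edge at a reached vertex and reveals its partner and direction. The partner's vertex is then \emph{touched}, and it is \emph{reached} if the edge points to it. The starting vertex counts as both. The search \emph{dies} when no unpaired half-edge remains at a reached vertex, and we cut it off after $L^2$ steps. Afterwards, search backward from $u$ in the same way.

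At least $n_0$ partners are available at each step. Hence in either search, whatever was revealed earlier, the number of unpaired half-edges at reached vertices is dominated by a random walk $Y_t$ with $Y_0=3$. Its steps $\xi$ equal $-1,1,2$ with probabilities $\frac12,\frac12-\theta,\theta$, where $\theta=2M/n_0=o(1/L)$.

Let $\tau$ be the first time that $Y_t=0$ or $Y_t\ge L$. For $\lambda=2\theta$ we have $\E e^{-\lambda\xi}\ge\cosh\lambda-\theta\lambda\ge1$. Optional stopping gives
\[ \Pr[Y_\tau\ge L]\le\frac{1-e^{-3\lambda}}{1-e^{-\lambda L}}\le\frac6L. \]
Up to time $\tau$, the process $Y_t^2-t$ is a submartingale, so $\E\tau\le6(L+1)^2/L$. It follows that each search survives to the cutoff with probability $O(1/L)$ and takes $O(L)$ steps in expectation. For the backward search, these bounds hold conditionally on the forward one.

Both searches therefore survive with probability $O(L^{-2})$. A step touches a given vertex with probability at most $4/n_0$, so the searches touch a common vertex with probability $O(L^2/n_0)$. If neither event occurs, one search has found all descendants of $v$ without meeting $u$, or all ancestors of $u$ without meeting $v$. The edge is then on no directed cycle.
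\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tags}]
All weights are at most $Q$. Fix a set of $k$ light primes, and count its covers by vertex-disjoint directed cycles. A cover chooses an entering and a leaving half-edge at each vertex, together with a bijection between the two kinds. Since $2n_0-2i-1\ge3(N-i)$, the expected number of covers is
\begin{equation}\label{eq:covers}
\frac{6^k\,k!\,2^{-k}}{\prod_{i<k}(2n_0-2i-1)}\le\binom Nk^{-1}.
\end{equation}
A similar count bounds the expected number of undirected cycles of length $k\le g$ in the whole graph by $\bigl(\frac{6N+12M}{2n_0-2g}\bigr)^k=O(2^k)$. So with probability $1-o(1)$, at most $Q^{2/3}$ edges are deleted, and the vector has the claimed length.

\emph{Step 1.} An orientation with given in-degrees is found by a maximum flow. It differs from the true one by edge-disjoint directed cycles, so it is correct at the heavy primes outside $U$. Reversing a directed cycle preserves reachability. Hence $U$ is also the set of heavy primes on directed cycles of the true orientation. In particular it is independent of the cofactors, and $\E|U|=O(M/\sqrt{n_0})$ by Lemma~\ref{lem:explore}.

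\emph{Step 2.} Each edge of the tag graph carries an unknown bit, which says whether its half-edge is a head. The sum of these bits at $w\in U$ is the in-degree of $w$. The sum at a tag is its exponent in $Z$, minus the known contribution from outside $U$. On a forest, these sums determine the bits leaf by leaf.

Given $U$, the expected number of cycles in the tag graph is at most $\sum_{j\ge1}(12|U|/K)^j$, so the probability of a cycle is at most $24|U|/K$. Step 2 therefore fails with probability $O(M/(K\sqrt{n_0}))=O(\log^{-3/2}Q)$.

\emph{Step 3.} A remaining candidate differs from the truth by a balanced set on light primes. These have degree at most three, so the set consists of vertex-disjoint directed cycles. By~\eqref{eq:covers}, the expected number of candidates is at most $N+1$, and the list is complete with probability $1-O(1/Q)$. It can be produced with polynomial delay, by branching on edges and testing each branch with a flow.

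A wrong candidate reverses cycles on $k>g$ vertices. Suppose that $j$ of these are at most $Q/30$. The reversal changes the exponents of $2$, $3$ and $5$ in $Z$ independently, each by a difference of two independent $\mathrm{Bin}(j,\frac12)$ variables. It thus preserves $Z$ with probability $\bigl(\binom{2j}j4^{-j}\bigr)^3\le(j+1)^{-3/2}$.

A fraction $1/30-o(1)$ of the light primes are at most $Q/30$. By Hoeffding's bound for sampling without replacement, a uniform $k$-set has $j\ge k/60$ except with probability $e^{-\Omega(k)}$. By~\eqref{eq:covers}, the expected number of wrong candidates with product $Z$ is $\sum_{k>g}O(k^{-3/2})=O(1/\sqrt{\log Q})$.

Averaging over the outcomes of Algorithm~\ref{alg:build} gives the required vector.
\end{proof}

\section{Limits of Inference at Bounded Height}
Could a better graph, or a better use of cofactors, expose many more labels? We show that it cannot, whatever the running time.

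\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $Q$. Every prediction vector of height at most $Q$ and length $n\ge\frac32\pi(Q)+Q^{3/4+\varepsilon}$ has fewer than $Q^{-\eta}2^n$ distinct Log-Loss scores.
\end{theorem}

The \emph{cycle rank} of a graph is its number of edges, minus its number of vertices, plus its number of components. Let $f_H(\rho)$ be the expected cycle rank when each edge of $H$ is kept independently with probability $\rho$. We show that a successful attack forces $f_H$ to be small, and that this in turn restricts the degrees. Throughout this section, $\delta=Q^{-1/4}$.

\subsection{From Many Scores to Few Cycles}
We use three published results.
\begin{itemize}
\item \citet{seymour1995}: Let $\nu\ge1$ be the largest total weight that can be put on the directed cycles of a digraph with load at most $1$ on each edge. Then some $O(\nu\log(4\nu)\log\log(4\nu))$ edges meet all directed cycles. (This is the vertex version applied to the line digraph.)
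\item \citet{pajor1985}: A family $\mathcal A\subseteq\{0,1\}^m$ shatters at least $|\mathcal A|$ sets of coordinates. A set is \emph{shattered} if every pattern on it occurs in $\mathcal A$.
\item \citet{erdosposa1962}: A multigraph of cycle rank $r\ge1$ has $\Omega(r/\log(r+1))$ edge-disjoint cycles.
\end{itemize}

\begin{lemma}\label{lem:fas}
If a digraph with at most $Q$ edges has at most $2^k$ balanced sets, then some $O(k\log^4Q)$ edges meet all its directed cycles.
\end{lemma}
\begin{proof}
Assume that there is a directed cycle, and take an optimal weighting, of total weight $\nu\le Q$. Sample $\lceil\nu\rceil$ cycles independently, in proportion to their weights. A given edge lies in at least $c$ of them with probability at most $2^c/c!$. So for some integer $c=O(\log Q)$, there is a sample that uses every edge at most $c$ times.

Repeatedly select a sampled cycle and one of its edges, and discard all sampled cycles through that edge. This selects at least $\nu/c$ cycles with linearly independent indicator vectors. Their subset sums are at least $2^{\nu/c}$ distinct circulations with values in $\{0,\dots,c\}$.

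Each such circulation $z$ is a sum of $c$ indicators of balanced sets. Indeed, by integrality of flows there is an integer circulation between $\lfloor z/c\rfloor$ and $\lceil z/c\rceil$. Subtracting it leaves values in $\{0,\dots,c-1\}$, and we repeat. Hence $2^{\nu/c}\le2^{kc}$, that is, $\nu\le kc^2$. Seymour's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\mathbf x$ have height at most $Q$, length $n\le Q$, and at least $\gamma2^n$ scores, where $\gamma\ge1/Q$. Let $H$ be a subgraph of its prime graph whose cofactors have no prime factor above $y\ge1$. Then
\[ f_H(\tfrac12-\delta)=O\Bigl(y\log^6Q+\frac{\log Q}{\gamma\delta}\Bigr). \]
\end{lemma}
\begin{proof}
Let $H$ have $m$ edges. Removing a datapoint at most halves the number of scores, so $H$ has at least $\gamma2^m$ orientations with distinct products. The product of the head cofactors takes at most $B=(1+Q\log_2Q)^y$ values. Thus each class of orientations with equal in-degrees contains at most $B$ of the chosen ones.

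At most $\gamma2^m/(2B)$ classes have size above $2B/\gamma$. Hence at least $\gamma2^{m-1}$ orientations lie in classes of size at most $2B/\gamma=2^{O(y\log Q)}$. The size of a class is the number of balanced sets of any of its members. By Lemma~\ref{lem:fas}, each of these orientations has $O(y\log^5Q)$ edges meeting all its directed cycles.

By Pajor's theorem, these orientations shatter at least $\gamma2^{m-1}$ edge sets. Edge-disjoint cycles in a shattered set can all be directed at once, so there are only $O(y\log^5Q)$ of them. By the Erd\H{o}s--P\'osa theorem, every shattered set has cycle rank at most $\kappa=O(y\log^6Q)$. Write $r_\rho$ for the cycle rank of the random subgraph. By monotonicity,
\[ \Pr[r_\rho\le\kappa]\ge\gamma/2\qquad\text{for all }\rho\le\tfrac12. \]

Adding an edge raises the cycle rank by $0$ or $1$, and $f_H'(\rho)$ is the sum of the expected increments. The Efron--Stein inequality therefore gives $\operatorname{Var}r_\rho\le f_H'(\rho)/4$. We may assume that $f_H(\frac12-\delta)\ge\max(1,2\kappa)$. Since $f_H\le Q$, some $\rho\in[\frac12-\delta,\frac12]$ has $f_H'(\rho)/f_H(\rho)\le\delta^{-1}\log Q$. Chebyshev's inequality then yields
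\[ \frac\gamma2\le\frac{4\operatorname{Var}r_\rho}{f_H(\rho)^2}\le\frac{\log Q}{\delta f_H(\frac12-\delta)}.\qedhere \]
\end{proof}

\subsection{From Few Cycles to Constraints on Degrees}
The adversary's graph may have short cycles, so we pass to its universal covering tree. Write $\bar h$ for the half-edge paired with $h$. Given numbers $\alpha_h\in[0,\frac12]$ on the half-edges, define, for a vertex $v$ and a half-edge $h$ at $v$,
\[ \beta_h=\frac12\Bigl(1-\prod_{h'\text{ at }v,\ h'\ne h}(1-\alpha_{h'})\Bigr),\qquad \phi_v=\E(k_v-2)_+, \]
where $k_v$ is a sum of independent $\mathrm{Bernoulli}(\alpha_{h'})$ variables over the half-edges $h'$ at $v$.

\begin{lemma}\label{lem:cover}
Let $H$ have minimum degree at least two, and let $0<\rho\le\frac12$. There are $\alpha_h\in(0,\frac12]$ such that $\alpha_{\bar h}\ge2\rho\beta_h$ for all $h$, and $\sum_v\phi_v\le2f_H(\rho)+1$.
\end{lemma}
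\begin{proof}
Keep each edge of the universal cover of each component with probability $\rho$. Let $\tilde C_v$ be the cluster of a lift of $v$, and let $C_v$ be the cluster of $v$ in the random subgraph of $H$. Explore $C_v$ by testing only edges that lead to new vertices. These tests lift to distinct edges of the tree, which gives a coupling with $|C_v|\le|\tilde C_v|$.

Split each kept edge of the tree between its two ends as follows. In a finite cluster, each end receives the fraction of the cluster that lies on the other side. If exactly one side is finite, the end on that side receives $1$. If both sides are infinite, each end receives $\frac12$. A vertex with $k$ infinite branches then receives $1-1/|\tilde C_v|+\frac12(k-2)_+$ in total.

The two halves of each edge of $H$ receive expected amounts that sum to $\rho$. Take $\alpha_h$ to be the probability that an infinite kept path leaves through a lift of $h$. Different branches at a vertex are independent, so
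\[ \frac12\sum_v\phi_v=\rho|E(H)|-|V(H)|+\sum_v\E\frac1{|\tilde C_v|}\le f_H(\rho). \]
Here we used that $\sum_v1/|C_v|$ is the number of components.

These $\alpha_h$ may vanish. Replace them by the probabilities $\alpha_h^{(t)}$ that a kept path of length $t$ leaves through a lift of $h$. These are positive, and $\alpha^{(t)}_{\bar h}\ge\alpha^{(t+1)}_{\bar h}=2\rho\beta^{(t)}_h$. They converge to $\alpha_h$, so any large $t$ works.
\end{proof}

We compare $\alpha$ with $\beta$ through test functions. For a function $\psi$, let
\[ \Delta_\psi(v)=\sum_{h\text{ at }v}\bigl(\psi(\beta_h)-\psi(\alpha_h)\bigr). \]
The logarithm will control the average degree. To control the edges at small primes, we flatten it. For $\delta\le T\le1$, let $\psi_T$ be an antiderivative of $w(t)/t$, where
\[ w(t)=\begin{cases}1&\text{if }0<t\le\delta,\\ \min(1,\sqrt{t/T})&\text{if }\delta<t\le1/6,\\ 0&\text{if }t>1/6.\end{cases} \]
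Since $w(t)/\sqrt t$ is nonincreasing, both $\psi_T$ and $x\mapsto\psi_T(x^2)$ are concave and nondecreasing.

\begin{lemma}\label{lem:local}
Consider a vertex of degree $d\ge2$ with values $\frac12\ge\alpha_1\ge\dots\ge\alpha_d>0$. With absolute implied constants:
\begin{enumerate}
\item[(i)] $\Delta_{\log}\ge d\log\dfrac d{4(3+\phi)}$.
\item[(ii)] If $d\ge3$, then $\Delta_{\log}\ge\frac32(d-3)-O(\delta+\phi/\delta^2)$.
\item[(iii)] Both $\Delta_{\log}$ and $\Delta_{\psi_T}$ are at least $-d\log2$. Also, $\Delta_{\psi_T}\ge\Delta_{\log}-d\log(6T/\delta)$.
\item[(iv)] If $d=3$, then $\Delta_{\psi_T}\ge-O(\delta+\phi/(\delta T))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $S=\sum_j\alpha_j\le2+\phi$ and $\Lambda=\prod_j(S-\alpha_j)/\alpha_j$. We have $2\beta_j\ge1-e^{-(S-\alpha_j)}\ge(S-\alpha_j)/(1+S)$, so
\begin{equation}\label{eq:log}
\Delta_{\log}\ge\log\Lambda-d\log(2+2S).
\end{equation}
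The AM--GM inequality gives $\Lambda\ge(d-1)^d\ge(d/2)^d$, and (i) follows.

(ii) Suppose first that $d\ge66$. Then (i) and $\log z\ge2-e/z$ give $\Delta_{\log}\ge2d-33-11\phi\ge\frac32d-11\phi$.

Now let $3\le d\le65$. Since $S-\alpha_1\ge\alpha_2$, and $S-\alpha_j\ge\alpha_1$ for $j\ge2$, we have $\Lambda\ge\alpha_1/\alpha_d$. If this ratio exceeds a large absolute constant, then~\eqref{eq:log} proves the claim. Otherwise $S=O(\phi^{1/3})$, because $\phi\ge\alpha_1\alpha_2\alpha_3$. In that case~\eqref{eq:log} gives
\[ \Delta_{\log}\ge d\log\tfrac{d-1}2-O(\phi^{1/3}). \]
The function $d\log\frac{d-1}2$ is convex for $d\ge2$, and its tangent at $3$ is $\frac32(d-3)$. Finally, $\phi^{1/3}\le\delta+\phi/\delta^2$.

(iii) The first claim follows from $0\le w\le1$ and $\beta_j\ge\alpha_{j+1}/2$, with cyclic indices. For the second, $\log-\psi_T$ varies by at most $\log(T/\delta)+\log6$ on $(0,1]$.

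(iv) For a pair $a\ge a'$ of the three values, let $b=(a+a'-aa')/2$ and $\mu=(\sqrt a+\sqrt{a'})^2/4$. Put $\Gamma(a,a')=\psi_T(b)-\psi_T(\mu)$. The three values of $b$ are the $\beta_j$, and concavity of $\psi_T(x^2)$ gives $2\psi_T(\mu)\ge\psi_T(a)+\psi_T(a')$. So $\Delta_{\psi_T}$ is at least the sum of $\Gamma$ over the three pairs.

We always have $b\ge a/2$ and $\mu-b\le a^2/2$. Hence
\begin{equation}\label{eq:loss}
\Gamma(a,a')\ge-a\,w(a/2)\ge-2\delta-\frac{a^{3/2}}{\sqrt T}\ge-3\delta-\frac{a^3}{\delta T}.
\end{equation}
If $a'<a/100$, then $\mu\le a/3$, and so
\begin{equation}\label{eq:gain}
\Gamma(a,a')\ge\psi_T(a/2)-\psi_T(a/3)\ge w(a/2)/3.
\end{equation}

Consider the pair $(\alpha_2,\alpha_3)$. Either~\eqref{eq:gain} applies, or $\alpha_2^3\le100\phi$ and~\eqref{eq:loss} suffices. For the other two pairs,~\eqref{eq:loss} suffices if $\alpha_3\ge\alpha_1/100$, since then $\alpha_1^3\le10^4\phi$. Otherwise,~\eqref{eq:loss} and~\eqref{eq:gain} show that together they contribute at least $w(\alpha_1/2)(\frac13-\alpha_1)$. This is nonnegative, because $w$ vanishes above $1/6$.
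\end{proof}

For a graph $H$, let $u(H)$ be its number of vertices of degree two. Put $s(H)=\sum_v(\deg v-3)_+$ and $F(H)=1+f_H(\frac12-\delta)$.

\begin{lemma}\label{lem:degrees}
There is an absolute constant $C$ such that every $H$ with at most $Q$ edges and minimum degree at least two satisfies
\begin{equation}\label{eq:avg}
\tfrac32s-(2\log2)\,u\le C\bigl(\delta Q+F/\delta^2\bigr).
\end{equation}
Moreover, if $\delta\le T\le1$ and $W$ is a set of vertices with degree sum $m>0$, then
\begin{equation}\label{eq:hub}
m\log\frac{m\delta}{72\,T(|W|+F)}\le C\Bigl(u+s+\delta Q+\frac F{\delta T}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover} with $\rho=\frac12-\delta$, so that $\sum_v\phi_v\le2F$. For $\psi\in\{\log,\psi_T\}$ we have $\psi(\beta_h)\le\psi(\alpha_{\bar h})-\log(1-2\delta)$. Summing over all half-edges gives $\sum_v\Delta_\psi(v)\le O(\delta Q)$.

For $\psi=\log$, use Lemma~\ref{lem:local}(iii) at the vertices of degree two and (ii) at the others. This proves~\eqref{eq:avg}.

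For $\psi=\psi_T$, first consider the vertices outside $W$. Use (iv) at those of degree three. Use (iii) at the rest, whose degrees sum to at most $2u+4s$. On $W$, parts (i) and (iii) and the log-sum inequality give
\[ \sum_{v\in W}\Delta_{\psi_T}(v)\ge m\log\frac m{4(3|W|+2F)}-m\log\frac{6T}\delta. \]
This proves~\eqref{eq:hub}.
\end{proof}

\subsection{Accounting for All Cofactors}
Large cofactors carry much information, but they can only sit at small primes, of which there are few. We use~\eqref{eq:hub} to show that few edges meet these primes, one range at a time.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\varepsilon<1/4$. Removing a datapoint cannot lower the success probability, so we may also assume that $n\le Q$. Fix an integer $J>1/\varepsilon$, put $\eta=1/(4J)$, and suppose that there are at least $Q^{-\eta}2^n$ scores. Implied constants may now depend on $J$.

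Let $G$ be a subgraph of the prime graph that maximizes $|E|-\frac32|V|$, and let $X$ be the maximum. Then $X\ge Q^{3/4+\varepsilon}-\frac32$. By maximality, $G$ has minimum degree at least two. So $2X=s-u$, where $s=s(G)$ and $u=u(G)$.

Put $y_j=Q^{3/4-j\eta}$ for $0\le j\le J$, and $y_{J+1}=0$. Let $m_j$ be the number of edges of $G$ with an end at most $y_j$. Form $H_j$ by deleting these edges and then repeatedly deleting vertices of degree at most one. The first deletion lowers $|E|-\frac32|V|$ by $m_j$, and each later one raises it by at least $\frac12$. By maximality of $G$, the graph $H_j$ lacks at most $3m_j$ of its edges. Therefore
\begin{equation}\label{eq:compare}
u(H_j)\le u+6m_j,\qquad s-6m_j\le s(H_j)\le s.
\end{equation}

No cofactor in $H_j$ has a prime factor above $Q^{1/4+j\eta}$. For $j\le J$, this holds because the cofactors are below $Q/y_j$. For $j=J+1$, it holds because no cofactor ever has a prime factor above $\sqrt Q$. Lemma~\ref{lem:rank} thus gives $F(H_j)\le Q^{1/4+(j+2)\eta}$.

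Fix $0\le j\le J$. In $H_{j+1}$, let $W$ be the set of vertices at most $y_j$. Its degree sum $m$ is at least $m_j-3m_{j+1}$. Take $T=\delta Q^{j\eta}$ and $F=F(H_{j+1})$. Since $|W|\le y_j$ and $j\eta\le\frac14$, we have
\[ \frac{T(|W|+F)}\delta\le2Q^{3/4+3\eta},\qquad \frac F{\delta T}\le Q^{3/4+3\eta}. \]
Put $A=Q^{3/4+4\eta}$. If $m>A$, the logarithm in~\eqref{eq:hub} is at least $\eta\log Q-O(1)$. In either case,~\eqref{eq:hub} and~\eqref{eq:compare} give
\[ m_j\le4m_{j+1}+A+O\Bigl(\frac{u+s}{\log Q}\Bigr). \]
Starting from $m_{J+1}=0$, we obtain $m_0=O(A)+o(u+s)$.

Finally, apply~\eqref{eq:avg} to $H_0$, where $F(H_0)/\delta^2\le A$. With~\eqref{eq:compare}, this gives
\[ \bigl(\tfrac32-o(1)\bigr)s\le\bigl(2\log2+o(1)\bigr)u+O(A). \]
Since $2\log2<\frac32$, it follows that $2X=s-u\le O(Q^{3/4+1/J})$. This contradicts the lower bound on $X$.
\end{proof}

Theorems~\ref{thm:tags} and~\ref{thm:upper} together prove~\eqref{eq:main}.

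\section{Membership Inference against a Randomized Audit}
Uniform labels may look like an assumption about the data, but in a privacy audit they can be a design choice. The one-run audit of \citet{steinke2023}, for instance, includes each audited record by an independent fair coin. Suppose that such an audit scores the submitted membership probabilities by their exact Log-Loss.

By~\eqref{eq:main} and the Prime Number Theorem, the least height that exposes $n$ membership bits in one query is $(\frac23+o(1))\,n\log n$. By Theorem~\ref{thm:pairs}, this is also the least possible bound on the denominators. In comparison, the attack of \citet{aggarwal2021} needs height $(1+o(1))\,n\log n$. The twin-prime attack needs $\Omega(n\log^2n)$, by Brun's sieve.

\section{Conclusion and Future Work}
Against random labels, one exact Log-Loss score exposes three labels for every two available primes, together with a surplus of $Q^{3/4+o(1)}$. No choice of predictions does better.

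Our bounds do not determine the factor $Q^{o(1)}$. When the denominators are bounded instead of the height, they determine only the leading term. In that model the largest primes need small partners, which leaves little room for cofactors. It also remains to find the constant that replaces $3/2$ when the labels are biased or there are more than two classes.

\end{document}
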